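\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\e}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{An Elementary Proof of the Uniqueness Criteria\\ for the Adversarial Bayes Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

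\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Frank's characterization of uniqueness up to degeneracy for the adversarial Bayes classifier. Earlier proofs rely on a minimax theorem for the adversarial risk and on the duality theory of adversarial surrogate risks. We replace both with an exchange argument on a maximum matching between the two classes. We also prove, without duality, Frank's theorems that equivalence up to degeneracy is an equivalence relation and that in one dimension each equivalence class contains a regular set.
\end{abstract}

\section{Introduction}
An accurate machine learning model can often be fooled by a tiny change to its input \cite{Szegedy}. The \emph{adversarial classification risk} accounts for this weakness by counting a data point as an error whenever some small perturbation of it is misclassified. Its minimizers are the \emph{adversarial Bayes classifiers}.

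Without an adversary, the optimal classifier is unique exactly when the two labels are almost never equally likely. Frank \cite{Frank} found the adversarial counterpart of this fact. For absolutely continuous data, the adversarial Bayes classifier is \emph{unique up to degeneracy} iff some optimal attack leaves the two labels almost never tied. The same condition decides whether convex surrogate losses are adversarially consistent \cite{FrankConsistency}. The difficult direction is producing an optimal attack without ties. Both \cite{Frank} and \cite{FrankConsistency} import this attack from \cite{FNWminimax}, where it comes from Fenchel--Rockafellar duality and an analysis of the exponential loss.

In this paper, we construct the attack directly. We match as much mass as possible between the two classes, pairing only points that the adversary can bring together. Among these maximum matchings, we choose one that uses up the mass at a point only when all the others do. Expanding the supports of the unmatched mass gives two optimal classifiers, and moving matched pairs to their midpoints gives an optimal attack. The ties of this attack measure the difference between the two classifiers.

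Beyond basic measure theory, the proofs use only Lebesgue's density theorem and Prokhorov's theorem. No result on adversarial learning or optimal transport is assumed. Section~\ref{sec:related} compares the arguments with earlier ones and identifies the ideas that we borrow.

\section{Background}\label{sec:background}
\subsection{Bayes classifiers}
Data with labels $-1$ and $+1$ are distributed according to finite Borel measures $\PP_0$ and $\PP_1$ on $\Rset^d$. Set $\PP=\PP_0+\PP_1$ and $\eta=d\PP_1/d\PP$. Multiplying both measures by a constant affects none of our statements, so we assume $\PP(\Rset^d)\le1$. A \emph{classifier} is the Borel set $A$ on which one predicts $+1$. Its risk satisfies
\[
\PP_0(A)+\PP_1(A^C)=\int (1-\eta)\one_A+\eta\one_{A^C}\,d\PP\ \ge\ \int\min(\eta,1-\eta)\,d\PP=:\bar R(\PP_0,\PP_1).
\]
Equality holds, and $A$ is called a \emph{Bayes classifier}, precisely when
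\begin{equation}\label{eq:bayes}
\one_{\eta>1/2}\le\one_A\le\one_{\eta\ge1/2}\qquad\PP\text{-a.e.}
\end{equation}
For other pairs $(\PP_0',\PP_1')$ and $(\PP_0^*,\PP_1^*)$, we define $\PP',\eta'$ and $\PP^*,\eta^*$ in the same way.

\subsection{Adversarial Bayes classifiers}
Fix any norm on $\Rset^d$ and let $\mu$ be Lebesgue measure. Unless stated otherwise, \emph{we assume throughout that $\PP\ll\mu$ and $\e>0$}. Write $A^\e$ for the union of the closed $\e$-balls centered at points of $A$. The adversarial classification risk is
\[
R^\e(A)=R_0(A)+R_1(A),\qquad R_0(A)=\PP_0(A^\e),\qquad R_1(A)=\PP_1\big((A^C)^\e\big).
\]
Enlarging $A$ can only increase $R_0$ and decrease $R_1$. For brevity, we call a classifier \emph{optimal} if it is an adversarial Bayes classifier, that is, if it minimizes $R^\e$.

Absolute continuity enters only through the following standard fact, in which $\dist(\bx,\emptyset)=\infty$.

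\begin{lemma}\label{lem:level}
For every $A\subset\Rset^d$ and $r>0$, the set $\{\bx:\dist(\bx,A)=r\}$ is $\mu$-null.
\end{lemma}
Appendix~\ref{app:level} recalls the proof. The set $A^\e$ lies between $\{\dist(\cdot,A)<\e\}$ and $\{\dist(\cdot,A)\le\e\}$. It is therefore Lebesgue measurable and has the same $\PP_i$-measure as both, so $R^\e$ is well defined. A set and its closure have the same distance function, and hence
\begin{equation}\label{eq:closure}
R_0(\ov A)=R_0(A),\qquad R_1(\interior A)=R_1(A).
\end{equation}

\subsection{The dual problem}
The distance $W_\infty$ between two measures of equal mass is the infimum of those $r$ for which they have a coupling concentrated on $\{(\bx,\by):\|\bx-\by\|\le r\}$. An \emph{attack} is a pair of Borel measures $(\PP_0',\PP_1')$ with $W_\infty(\PP_i,\PP_i')\le\e$ for $i=0,1$. It is \emph{optimal} if it maximizes $\bar R$ among all attacks.

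An attack satisfies $\PP_i'(E)\le\PP_i(\dist(\cdot,E)\le r)$ for each Borel set $E$ and each $r>\e$. Letting $r\downarrow\e$ gives $\PP_i'(E)\le\PP_i(E^\e)$. Thus, for every attack and every classifier,
\begin{equation}\label{eq:weak}
\bar R(\PP_0',\PP_1')\le\PP_0'(A)+\PP_1'(A^C)\le R_0(A)+R_1(A),
\end{equation}
where the second inequality holds term by term.

\section{Main results}\label{sec:main}
\subsection*{Definitions}
The first definition is due to Frank \cite{Frank}.
\begin{definition}
For adversarial Bayes classifiers $A_1,A_2$, write $A_1\sim A_2$ if each Borel set lying between $A_1\cap A_2$ and $A_1\cup A_2$ minimizes $R^\e$. This relation is \emph{equivalence up to degeneracy}. \emph{Uniqueness up to degeneracy} means that it holds for all pairs of adversarial Bayes classifiers.
\end{definition}

\begin{definition}
The \emph{tie mass} of an attack is $\tau(\PP_0',\PP_1')=\PP'(\eta'=1/2)$.
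\end{definition}

\subsection*{Theorem statements}
The next three theorems are Frank's, and they carry the same numbers and hypotheses as in \cite{Frank}. Our principal target is Theorem~\ref{thm:unique}.

\begin{theorem}\label{thm:relation}
Let $\PP\ll\mu$ and $\e\ge0$. Then $\sim$ is an equivalence relation on the adversarial Bayes classifiers.
\end{theorem}

\begin{theorem}\label{thm:unique}
For $\PP\ll\mu$ and $\e>0$, each of these statements implies the other two:
\begin{enumerate}[label=\Alph*)]
\item\label{it:A} Uniqueness up to degeneracy holds.
\item\label{it:B} At least one of $\PP_0(A^\e)$ and $\PP_1((A^C)^\e)$ is constant as $A$ ranges over the adversarial Bayes classifiers.
\item\label{it:C} Some optimal attack $(\PP_0^*,\PP_1^*)$ satisfies $\PP^*(\eta^*=1/2)=0$.
\end{enumerate}
\end{theorem}

The third theorem underlies the procedure in \cite{Frank} for computing adversarial Bayes classifiers on the line.

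\begin{theorem}\label{thm:regular}
Let $d=1$, $\PP\ll\mu$, and $\e>0$. Each equivalence class of $\sim$ contains a set $\bigsqcup_i(a_i,b_i)$ with $b_i-a_i>2\e$ and $a_{i+1}-b_i>2\e$. Here $i$ runs over a possibly empty or infinite set of consecutive integers, and the intervals may be unbounded.
\end{theorem}

The equivalence of \ref{it:B} and \ref{it:C} comes out of our argument in a quantitative form.

\begin{proposition}\label{prop:ties}
Let $\PP\ll\mu$ and $\e>0$. Then optimal classifiers and optimal attacks exist, and
\[
\min_{(\PP_0',\PP_1')\text{ optimal}}\tau(\PP_0',\PP_1')
=2\max_{A_1,A_2\text{ optimal}}\big(R_0(A_2)-R_0(A_1)\big),
\]
with both extrema attained.
\end{proposition}

\subsection*{Paper Outline}
Section~\ref{sec:examples} gives two examples, which the proofs do not use. Section~\ref{sec:equivalence} proves Theorem~\ref{thm:relation}, Proposition~\ref{prop:ties}, and Theorem~\ref{thm:unique}. Section~\ref{sec:line} proves Theorem~\ref{thm:regular} and can be read directly after Section~\ref{sec:relation}. Earlier work is discussed in Section~\ref{sec:related}, and the appendix verifies two standard lemmas.

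\section{Examples}\label{sec:examples}
The attack in \ref{it:C} must be chosen with care, since other optimal attacks can have ties.

\begin{example}[Avoidable ties]\label{ex:avoidable}
Let $\e=1/2$, and let $\PP_0,\PP_1$ have constant densities $1/3$ and $2/3$ on $[0,1]$. As $\bar R(\PP_0,\PP_1)=1/3=R^\e(\Rset)$, \eqref{eq:weak} shows that moving nothing is an optimal attack. It has no ties. Shifting half of the $\PP_1$-mass of $[0,1/2]$ to the right by $1/2$ is also optimal, but ties the labels on all of $[0,1/2]$.
\end{example}

\begin{example}[Unavoidable ties]
Let $\PP$ be uniform on $[-1,1]$, with $\eta=1/4$ on $[-1,0]$ and $\eta=3/4$ on $(0,1]$. For $0<\e<1/3$, the sets $(y,\infty)$ with $|y|\le\e$ represent all the equivalence classes \cite[Example~4.5]{Frank}. Since $R_0((y,\infty))=\frac18+\frac38(\e-y)$, Proposition~\ref{prop:ties} shows that the least tie mass of an optimal attack is $3\e/2$.
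\end{example}

\section{Equivalence up to degeneracy}\label{sec:equivalence}
\subsection{Comparing two classifiers---proof of Theorem~\ref{thm:relation}}\label{sec:relation}
We start with two ways of producing optimal classifiers from given ones.

\begin{lemma}\label{lem:free}
Let $A$ be optimal and let $B$ be Borel. Suppose that either $B\supset A$ and $R_0(B)\le R_0(A)$, or $B\subset A$ and $R_1(B)\le R_1(A)$. Then $B$ is optimal, $B\sim A$, and $R_0(B)=R_0(A)$.
\end{lemma}
\begin{proof}
By monotonicity, each Borel set $E$ between $A$ and $B$ has $R_0(E)\le R_0(A)$ and $R_1(E)\le R_1(A)$. Neither inequality can be strict because $A$ is optimal.
\end{proof}

In view of \eqref{eq:closure}, the lemma applies to $B=\interior A$. Therefore
\begin{equation}\label{eq:interior}
R_0(\interior A)=R_0(A)=R_0(\ov A)\qquad\text{for every optimal }A.
\end{equation}

\begin{lemma}\label{lem:lattice}
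If $A_1,A_2$ are optimal, then $L=A_1\cap A_2$ and $H=A_1\cup A_2$ are optimal, and
\begin{equation}\label{eq:difference}
R_0(H)-R_0(L)=\PP_0(A_1^\e\triangle A_2^\e).
\end{equation}
\end{lemma}
\begin{proof}
We use the submodularity argument of \cite{BGM}. From $H^\e=A_1^\e\cup A_2^\e$ and $L^\e\subset A_1^\e\cap A_2^\e$, and the same relations for complements, we get
\[
R_i(L)+R_i(H)\le R_i(A_1)+R_i(A_2),\qquad i=0,1.
\]
Summing over $i$ shows that $L$ and $H$ are optimal and that both inequalities are equalities. Equality for $i=0$ means $R_0(L)=\PP_0(A_1^\e\cap A_2^\e)$, which gives \eqref{eq:difference}.
\end{proof}

To decide whether $A_1\sim A_2$, it now suffices to test one set between $L$ and $H$.

\begin{proposition}\label{prop:criterion}
Optimal classifiers satisfy $A_1\sim A_2$ iff $\PP_0(A_1^\e\triangle A_2^\e)=0$.
\end{proposition}
\begin{proof}
By \eqref{eq:difference}, we must show that $A_1\sim A_2$ iff $R_0(H)\le R_0(L)$. If this inequality holds, then $L\sim H$ by Lemma~\ref{lem:free}, which is the same as $A_1\sim A_2$.

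Conversely, if $A_1\sim A_2$, then $E=L\cup(H\cap\QQ^d)$ is optimal. Since $\QQ^d$ is dense, $\interior H\subset\ov E$. The open set $\interior E\setminus\ov L$ lies in $\QQ^d$ and so is empty. Applying \eqref{eq:interior} to $H$, $E$, and $L$ yields
\[
R_0(H)=R_0(\interior H)\le R_0(\ov E)=R_0(\interior E)\le R_0(\ov L)=R_0(L).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relation}]
For $\e>0$, Proposition~\ref{prop:criterion} identifies $\sim$ with $\PP_0$-a.e.\ equality of the sets $A^\e$. For $\e=0$, \eqref{eq:bayes} shows that any two Bayes classifiers are related.
\end{proof}

\subsection{Maximum matchings---proof of Proposition~\ref{prop:ties}}\label{sec:matching}
For a measure $\gamma$ on $\Rset^d\times\Rset^d$, denote the marginals by $\gamma_0,\gamma_1$ and the total mass by $|\gamma|$. A \emph{matching} is a positive Borel measure $\gamma$ with $\gamma_0\le\PP_0$ and $\gamma_1\le\PP_1$ that is concentrated on
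\[
\Delta=\{(\bx_0,\bx_1):\|\bx_0-\bx_1\|\le2\e\}.
\]
Let $m$ be the supremum of $|\gamma|$ over all matchings, and call a matching \emph{maximum} if $|\gamma|=m$.

\begin{lemma}\label{lem:exists}
A maximum matching exists.
\end{lemma}
This is a routine compactness argument, given in Appendix~\ref{app:exists}.

For a matching $\gamma$, write $\gamma_i=g_i\PP_i$ with $g_i:\Rset^d\to[0,1]$ Borel. Its \emph{saturated} and \emph{unsaturated} sets are
\[
S_i=\{g_i=1\},\qquad U_i=\{g_i<1\}.
\]
We choose a maximum matching whose saturated sets are as small as possible.

\begin{lemma}\label{lem:select}
There is a maximum matching $\gamma$ whose saturated sets $S_0,S_1$ satisfy $\gamma_i'(S_i)=\PP_i(S_i)$ for every maximum matching $\gamma'$.
\end{lemma}
\begin{proof}
A finite or countable convex combination of maximum matchings is a maximum matching. If the weights are positive, its set $U_i$ is the union of their sets $U_i$. Take maximum matchings $\gamma^1,\gamma^2,\dots$ along which $\PP_0(U_0)+\PP_1(U_1)$ tends to its supremum over all maximum matchings. Then $\gamma=\sum_{n\ge1}2^{-n}\gamma^n$ attains the supremum. If a maximum matching had $\gamma_i'(S_i)<\PP_i(S_i)$, then $(\gamma+\gamma')/2$ would exceed it.
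\end{proof}

Fix this $\gamma$ together with its $g_i$, $S_i$, and $U_i$. The unmatched mass $\rho_i=\PP_i-\gamma_i$ has the same null sets as $\PP_i|_{U_i}$. It defines a closed classifier and an open classifier,
\[
A_-=(\supp\rho_1)^\e,\qquad A_+=\big((\supp\rho_0)^\e\big)^C.
\]
To bound their risks, consider a point that is close enough to be paired with unmatched mass of the other class. It must be saturated, or we could enlarge the matching. Its partners must be unsaturated, or we could free some saturated mass by changing partners. The next proof makes these two steps precise.

\begin{lemma}\label{lem:classifiers}
Both $R^\e(A_-)$ and $R^\e(A_+)$ are at most $m$. Moreover,
\[
R_0(A_-)\le\gamma(S_0\times U_1),\qquad R_1(A_+)\le\gamma(U_0\times S_1).
\]
\end{lemma}
\begin{proof}
Swapping the labels and taking complements interchanges $A_-$ and $A_+$, so we treat only $A_-$. Let $K=\supp\rho_1$ and $N=\{\dist(\cdot,K)<2\e\}$. We claim that
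\begin{equation}\label{eq:exchange}
\rho_0(N)=0\qquad\text{and}\qquad\gamma(N\times S_1)=0.
\end{equation}
Each point of $N$ has an open neighborhood $V$ such that $V\times W\subset\Delta$ for some open set $W$ meeting $K$. Countably many such $V$ cover $N$, so it suffices to prove \eqref{eq:exchange} with $V$ in place of $N$. Put $\sigma=\rho_1|_W$. Then $0<|\sigma|\le1$ and $\sigma(S_1)=0$.

First, $\gamma+\rho_0|_V\otimes\sigma$ is concentrated on $\Delta$, with marginals $\gamma_0+|\sigma|\,\rho_0|_V\le\PP_0$ and $\gamma_1+\rho_0(V)\sigma\le\PP_1$. It is a matching of mass $m+\rho_0(V)|\sigma|$, so $\rho_0(V)=0$.

Second, let $\lambda=\gamma|_{V\times S_1}$ and consider
\[
\gamma'=\gamma-|\sigma|\lambda+\lambda_0\otimes\sigma.
\]
This is a positive measure concentrated on $\Delta$, with marginals $\gamma_0'=\gamma_0$ and $\gamma_1'=\gamma_1-|\sigma|\lambda_1+|\lambda|\sigma\le\PP_1$. Hence it is a maximum matching. Since $\gamma_1'(S_1)=\PP_1(S_1)-|\sigma||\lambda|$, Lemma~\ref{lem:select} forces $\lambda=0$. This proves \eqref{eq:exchange}.

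Now $(A_-)^\e\subset\{\dist(\cdot,K)\le2\e\}$. Lemma~\ref{lem:level}, followed by the two parts of \eqref{eq:exchange}, gives
\[
R_0(A_-)\le\PP_0(N)=\PP_0(N\cap S_0)=\gamma\big((N\cap S_0)\times\Rset^d\big)\le\gamma(S_0\times U_1).
\]
The closed $\e$-ball around a point of $K$ lies in $A_-$, so $(A_-^C)^\e\subset K^C$. As $\rho_1(K^C)=0$,
\[
R_1(A_-)\le\PP_1(K^C)\le\PP_1(S_1)=\gamma(\Rset^d\times S_1).
\]
The sets $S_0\times U_1$ and $\Rset^d\times S_1$ are disjoint, so $R^\e(A_-)\le|\gamma|=m$.
\end{proof}

The attack moves each matched pair to its midpoint. At a partly matched point, the unmatched mass travels along with the matched mass, and this surplus breaks the tie.

\begin{lemma}\label{lem:attack}
There is an attack with $\bar R(\PP_0^*,\PP_1^*)=m$ and $\tau(\PP_0^*,\PP_1^*)\le2\gamma(S_0\times S_1)$.
\end{lemma}
\begin{proof}
Let $M(\bx_0,\bx_1)=(\bx_0+\bx_1)/2$. Since $g_i(\bx_i)>0$ holds $\gamma$-a.e., we may define
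\begin{equation}\label{eq:attack}
\nu(E)=\gamma(M^{-1}E),\qquad
\PP_i^*(E)=\int_{M^{-1}E}\frac{d\gamma}{g_i(\bx_i)}+\PP_i\big(E\cap\{g_i=0\}\big).
\end{equation}
The $\bx_i$-marginal of $\gamma/g_i(\bx_i)$ is $\PP_i|_{\{g_i>0\}}$. Thus $\PP_i^*$ arises from $\PP_i$ by moving this part from $\bx_i$ to $M(\bx_0,\bx_1)$, a distance of at most $\e$, and leaving the rest in place. So $(\PP_0^*,\PP_1^*)$ is an attack.

Because $g_i\le1$, we have $\nu\le\PP_0^*$ and $\nu\le\PP_1^*$. Equivalently, $d\nu/d\PP^*\le\min(\eta^*,1-\eta^*)$. Integrating, and then using \eqref{eq:weak} and Lemma~\ref{lem:classifiers}, we obtain
\[
m=\nu(\Rset^d)\le\bar R(\PP_0^*,\PP_1^*)\le R^\e(A_-)\le m.
\]
Hence $\bar R(\PP_0^*,\PP_1^*)=m$ and $d\nu/d\PP^*=\min(\eta^*,1-\eta^*)$ $\PP^*$-a.e. For $T=\{\eta^*=1/2\}$, it follows that $\PP_0^*(T)=\PP_1^*(T)=\nu(T)$. By \eqref{eq:attack}, this requires $g_0(\bx_0)=g_1(\bx_1)=1$ $\gamma$-a.e.\ on $M^{-1}T$. Therefore $\PP^*(T)=2\gamma(M^{-1}T)\le2\gamma(S_0\times S_1)$.
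\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ties}]
By \eqref{eq:weak} and Lemmas~\ref{lem:classifiers} and~\ref{lem:attack}, the classifiers $A_\pm$ and the attack $(\PP_0^*,\PP_1^*)$ are all optimal, with common value $m$. The sets $S_0\times S_1$, $U_0\times S_1$, and $S_0\times U_1$ are disjoint, so the same lemmas give
\[
\tfrac12\tau(\PP_0^*,\PP_1^*)\le\gamma(S_0\times S_1)\le m-R_1(A_+)-R_0(A_-)=R_0(A_+)-R_0(A_-).
\]
For the opposite bound, take any optimal attack $(\PP_0',\PP_1')$ and any optimal $A$. Both ends of \eqref{eq:weak} equal $m$. Thus $R_0(A)=\PP_0'(A)$, and $A$ is a Bayes classifier for $(\PP_0',\PP_1')$. By \eqref{eq:bayes},
\[
\PP_0'(\eta'>1/2)\le R_0(A)\le\PP_0'(\eta'\ge1/2).
\]
The outer terms differ by $\frac12\tau(\PP_0',\PP_1')$. Hence $R_0(A_2)-R_0(A_1)\le\frac12\tau(\PP_0',\PP_1')$ for all optimal $A_1,A_2$. The two bounds prove the identity and show that $(\PP_0^*,\PP_1^*)$ and $(A_-,A_+)$ attain the extrema.
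\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique}}
\begin{proof}
The sum $R_0+R_1$ is constant on optimal classifiers, so \ref{it:B} says exactly that $R_0$ is constant on them. Proposition~\ref{prop:criterion} then shows that \ref{it:A} implies \ref{it:B}. Conversely, \ref{it:B} makes the left side of \eqref{eq:difference} vanish for all optimal $A_1,A_2$, and Proposition~\ref{prop:criterion} gives \ref{it:A}. Finally, Proposition~\ref{prop:ties} shows that \ref{it:B} and \ref{it:C} are equivalent.
\end{proof}

\section{The adversarial Bayes classifier in one dimension}\label{sec:line}
To regularize a classifier, we delete its short intervals and then fill its short gaps. The second step cannot create a short interval, so one pass suffices.

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Let $A$ be optimal, and let $B$ be the union of the components of $\interior A$ that are longer than $2\e$. An open interval containing $[x-\e,x+\e]$ is longer than $2\e$, so $[x-\e,x+\e]$ lies in $\interior A$ iff it lies in $B$. Together with \eqref{eq:closure}, this gives $R_1(B)=R_1(\interior A)=R_1(A)$. By Lemma~\ref{lem:free}, $B$ is optimal and $B\sim A$.

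A bounded set meets only finitely many components of $B$, so we can index the components from left to right by consecutive integers. Neighboring components are separated by a gap $[u,v]$ with $u\le v$ and $u,v\in\ov B$. Let $A'$ be the union of $B$ and all gaps with $v-u\le2\e$. An interval $[x-\e,x+\e]$ that meets such a gap cannot fit inside $(u,v)$, so it contains $u$ or $v$. Thus $(A')^\e\subset(\ov B)^\e$, and $R_0(A')\le R_0(B)$ by \eqref{eq:closure}. Lemma~\ref{lem:free} shows that $A'$ is optimal and $A'\sim B$. By Theorem~\ref{thm:relation}, $A'\sim A$.

Each component of $A'$ is an open interval containing a component of $B$, and neighboring components of $A'$ are separated by an unfilled gap. All these intervals and gaps are longer than $2\e$.
\end{proof}

\section{Related works}\label{sec:related}
The closest work is \cite{Frank}. Its proof that \ref{it:B} implies \ref{it:C} starts from Lemma~24 of \cite{FNWminimax}. That lemma supplies an attack and a pointwise defined version $\hat\eta$ of $\eta^*$ whose extrema over $\e$-balls are attained along the attack. The classifiers $\{\hat\eta>1/2\}$ and $\{\hat\eta\ge1/2\}$ then play the roles of our $A_-$ and $A_+$. The later proof in \cite{FrankConsistency}, the only other one we know of, uses the same function. Both also use the minimax theorem for $R^\e$ \cite{FNWconsistency,PJfaces}, the existence of optimal $W_\infty$ couplings, and the universal measurability of $A^\e$. Our argument needs none of these inputs, and Section~\ref{sec:matching} reproves the minimax theorem for $\PP\ll\mu$ along the way. The heavier tools do reach beyond Theorem~\ref{thm:unique}: they show that \ref{it:B} and \ref{it:C} remain equivalent for singular distributions \cite[Section~5.3]{Frank}, a case that we do not treat.

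Proposition~\ref{prop:criterion}, the identity \eqref{eq:interior}, and the idea of testing degeneracy with rational points all come from \cite[Section~5]{Frank}. There, the region between two classifiers is cut into four pieces, each of which is shown to be null under an optimal attack. Our single test set removes both the decomposition and the appeal to duality. The last step in the proof of Proposition~\ref{prop:ties} is the usual complementary slackness argument, also found in \cite{Frank}. The two operations in Section~\ref{sec:line} are versions of the opening and closing operations used in \cite{AFM,BGM,Frank}. Frank builds an inner and an outer classifier with one-sided regularity and then allocates the region between them. Applying the operations in sequence makes that allocation unnecessary.

Pairing the two classes at distance at most $2\e$ goes back to \cite{BCM,PJcouplings}, which express the optimal adversarial risk as a transport cost. For finitely supported data, \cite{Dai} builds attacks from a dual linear program by sending conflicting points to a common location, as we do in \eqref{eq:attack}. Minimal and maximal optimal classifiers are studied in \cite{BGM}. Recently, \cite{KimKwon} used partial transport to prove uniqueness results for an adversary who pays a regular transport cost, a setting that excludes the hard $\e$-constraint considered here.

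Lemmas~\ref{lem:select} and~\ref{lem:classifiers} adapt classical ideas. In a finite bipartite graph, the vertices missed by some maximum matching determine the two extreme minimum vertex covers. This is part of the Dulmage--Mendelsohn decomposition \cite{DM,LP}, and Lemma~\ref{lem:classifiers} is an analogue for measures. Averaging optimizers to make as many constraints slack as possible is familiar from strict complementarity in linear programming \cite{GT}, and its countable form is the exhaustion argument of \cite{HS}. Our contribution is to combine these ideas into a direct construction of the attack in Theorem~\ref{thm:unique}.

\section{Conclusion}
For absolutely continuous data, one suitably chosen maximum matching yields two extreme adversarial Bayes classifiers and an optimal attack of least tie mass. Together with a topological test for equivalence up to degeneracy, this construction proves Frank's uniqueness criteria from first principles. When uniqueness fails, it also shows that the least tie mass is twice the range of the class-wise error over adversarial Bayes classifiers.

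\appendix
\section{Deferred proofs}
The two classical theorems quoted below can be found in \cite{Bogachev}.

\subsection{Proof of Lemma~\ref{lem:level}}\label{app:level}
Let $B_t(\bx)$ be the open ball of radius $t$ around $\bx$. Lebesgue's density theorem states that $\mu(Z\cap B_t(\bx))/\mu(B_t(\bx))\to1$ as $t\downarrow0$ for almost every point $\bx$ of a measurable set $Z$.

\begin{proof}
Let $Z$ be the closed set $\{\dist(\cdot,A)=r\}$. Given $\bx\in Z$, choose $\ba\in\ov A$ with $\|\bx-\ba\|=r$. For $0<t<r$, the open ball of radius $t$ around $\bx+t(\ba-\bx)/r$ lies in $B_{2t}(\bx)$. It also lies in $B_r(\ba)$, which is disjoint from $Z$. Thus $Z$ fills at most a fraction $1-2^{-d}$ of $B_{2t}(\bx)$. No point of $Z$ has density one, so $\mu(Z)=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exists}}\label{app:exists}
Prokhorov's theorem states that a tight sequence of positive Borel measures on Euclidean space, with bounded total masses, has a subsequence that converges to a finite measure against all bounded continuous functions.

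\begin{proof}
Every matching satisfies $|\gamma|\le1$ and $\gamma((D\times D)^C)\le\PP(D^C)$ for compact $D$. A sequence of matchings with masses tending to $m$ is therefore tight, and has a subsequential limit $\gamma$ with $|\gamma|=m$. Testing against $\min(1,\dist(\cdot,\Delta))$ shows that $\gamma$ is concentrated on the closed set $\Delta$. The inequalities $\int f\,d\gamma_i\le\int f\,d\PP_i$ for bounded continuous $f\ge0$ also pass to the limit, and they imply $\gamma_i\le\PP_i$.
\end{proof}

\end{document}
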